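# Root-n Learning of Analytic Functionals from Smooth Noise-Free Curves Observed at Poisson Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ independent copies of a random curve is recorded without error at the points of an independent Poisson process. Its intensity is bounded above and below, but may be arbitrarily small and unknown. We show that the expectation of every analytic functional of the whole curve and its first $r$ derivatives can be estimated at the rate $n^{-1/2}$. The conditions are that the paths are Hölder smooth of order $\alpha>2r+3/2$ and that the functional has a square integrable bound on a complex neighborhood of the curve. For a known intensity, the estimator is an unbiased running mean. The smoothness threshold is sharp, and so is the exponent governing the dependence of the worst-case risk on the radius of analyticity. If every subject instead has the same number of visits, this number must be of order at least $\log n/\log\log n$, and that order suffices.

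## 1. Introduction

The theory of functional data is organized around the number of visits per subject. For the mean and covariance functions, the standard rates are nonparametric when this number is bounded. They reach $n^{-1/2}$ when it grows like a power of the number $n$ of subjects (Hall et al., 2006; Cai and Yuan, 2011; Zhang and Wang, 2016; Kassi and Patilea, 2025). The same division appears for derivatives on a common grid (Berger and Holzmann, 2025), for streaming data (Yang and Yao, 2023) and for online change rate learning (Kong et al., 2026).

Nonlinear features of a whole curve, such as its arc length, look harder still. The usual approach first reconstructs each curve. From $m$ visits, the $r$th derivative of an $\alpha$-smooth path has worst-case error of order at least $m^{-(\alpha-r)}$, even without noise. This approach therefore also calls for polynomially many visits.

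We prove that, for smooth noise-free curves observed at Poisson times, a bounded average number of visits gives the rate $n^{-1/2}$ for all analytic features satisfying a moment condition. A subject with $m$ visits occurs with probability roughly $1/m!$. Such a subject is needed only to estimate an interaction among many small local corrections to the curve, and these interactions are factorially small as well. Our starting point is a remark in the supplement of Kong et al. (2026), made there for rough paths, that one might aggregate difference quotients instead of observations.

Section 2 gives the assumptions and discusses related work, Section 3 states the three theorems, Section 4 derives a corollary for the distribution of the curves, and Section 5 describes the estimators. Section 6 establishes three lemmas, and Sections 7–9 prove the theorems.

## 2. Assumptions

The data arrive in blocks $k=1,\dots,K$. Block $k$ has $n_k$ subjects, including any with no visit, and $n=n_1+\dots+n_K$. We observe the time points $T_{kij}\in[0,1]$ and the values
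$$Y_{kij}=X_{ki}(T_{kij}),\qquad j=1,\dots,m_{ki}.$$

Fix an integer $r\ge0$. Let $C^r$ be the space of $r$ times continuously differentiable complex functions on $[0,1]$, with norm $|z|_r=\max_{i\le r}\sup_t|z^{(i)}(t)|$. For $\beta>0$ and $j=\lceil\beta\rceil-1$, the Hölder norm is
$$\|x\|_\beta=|x|_j+\sup_{s\ne t}\frac{|x^{(j)}(s)-x^{(j)}(t)|}{|s-t|^{\beta-j}}.$$
The target is $\theta=E\Psi(X)$ for a known functional $\Psi$.

**Assumption 1.** (Time points)

(1.1) *The time points of a subject form a Poisson process on $[0,1]$ with measurable intensity $\lambda$, where $0<\lambda_0\le\lambda(t)\le\lambda_1<\infty$.*

(1.2) *The subjects are independent and identically distributed, and the time points are independent of the curve.*

**Assumption 2.** (Sample paths)

(2.1) *$X$ is real valued and $\|X\|_\alpha<\infty$ almost surely, where $\alpha>2r+3/2$.*

**Assumption 3.** (Functional)

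(3.1) *$\Psi$ is a holomorphic map from an open subset of $C^r$ into a separable complex Hilbert space $\mathbb H$. For some $\delta\in(0,1]$, its domain almost surely contains the ball*
$$\mathcal B(X)=\{z\in C^r:|z-X|_r<\delta\max(1,\|X\|_\alpha)\}.$$

(3.2) *With $M(X)=\sup_{z\in\mathcal B(X)}\|\Psi(z)\|$, we have $M^2=EM(X)^2<\infty$.*

The numbers $r,\alpha,\delta,\lambda_0,\lambda_1$ are taken as known. Unless stated otherwise, $c$ and $C$, with or without subscripts, are positive constants depending only on $r,\alpha,\lambda_0,\lambda_1$.

**Remark:** Assumption 3 covers the change rates of the mean and covariance functions studied by Kong et al. (2026). For these, take $r=1$ and $\Psi(x)=(x(t),x'(s),x'(s)x(t))$, and assume $E\|X\|_\alpha^4<\infty$. When $\|X\|_\alpha$ is bounded, it also covers:

- the arc length $\int(1+x'^2)^{1/2}$;
- the logistic probability $\{1+\exp(-\int wx)\}^{-1}$ for an integrable weight $w$;
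- the survival probability $\exp(-\int e^{x})$;
- the relative growth rate $x'(t)/x(t)$, for curves bounded away from zero.

The papers cited in Section 1 allow measurement error of fixed size, and we do not. This restriction cannot be removed. With fixed Gaussian noise and a deterministic $X$, the problem is ordinary nonparametric regression, where a function value has no root-$n$ estimator (Stone, 1980).

The root-$n$ results for sparse designs that we know of concern special functionals. Covariance eigenvalues are one example (Hall et al., 2006; Chang and Hu, 2026). Another is the exponential of an integral, for which the Poisson estimator of Wagner (1987) and Beskos et al. (2006) is unbiased. Multilevel and debiasing methods (Giles, 2008; Rhee and Glynn, 2015) treat general Lipschitz functionals at bounded expected cost. With polynomially decaying reconstruction errors, however, their variance bounds need the number of evaluations to have a polynomial tail. This excludes Poisson sampling.

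## 3. Main Results

Put $\kappa=\alpha-2r-1$, and for a sufficiently large constant $C_0$ let
$$V(\delta)=\exp\big[C_0\,\delta^{-1/\kappa}\{\log(e/\delta)\}^{C_0}\big].$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

(i) *If $\lambda$ is known, there is a randomized statistic $U$, computed from the data of one subject, with*
$$E(U\mid X)=\Psi(X),\qquad E\|U\|^2\le V(\delta)M^2.$$
*Hence the online estimator*
$$\tilde\theta_{(K)}=\tilde\theta_{(K-1)}+\frac1n\sum_{i=1}^{n_K}\{U_{Ki}-\tilde\theta_{(K-1)}\},\qquad\tilde\theta_{(0)}=0,$$
*is unbiased and has mean squared error at most $V(\delta)M^2/n$. Moreover, $\sqrt n\{\tilde\theta_{(K)}-\theta\}$ converges in distribution to a centered Gaussian element of $\mathbb H$.*

(ii) *If $\lambda$ is unknown, there is an offline estimator $\hat\theta$ with*
$$E\|\hat\theta-\theta\|^2\le V(\delta)M^2/n\qquad\text{for all }n\ge2.$$
*This bound still holds if the recorded values carry i.i.d. errors, independent of everything else, of absolute size at most $1/\{nV(\delta)\}$.*

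Between blocks, the estimator in (i) stores only $n$ and its current value. None of its tuning depends on $n$.

For the lower bounds, let $\mathcal R_n(\Psi)$ be the minimax mean squared error for $E\Psi(X)$ over all laws with $\|X\|_\alpha\le1$ almost surely, when the law of the time points is known.

**Theorem 2.** *Suppose that Assumption 1 holds.*

(i) *If $r<\alpha\le2r+3/2$ and $\Psi(x)=x^{(r)}(1/2)$, then $\mathcal R_n(\Psi)\ge c(\log\log n)/n$ for all large $n$.*

(ii) *If $\alpha>2r+3/2$, then for every sufficiently small $\delta$ there is an entire scalar functional $\Psi_\delta$ on $C^r$, bounded by one within distance $\delta$ of the real curves, such that*
$$\liminf_{n\to\infty}n\mathcal R_n(\Psi_\delta)\ge\exp(c\,\delta^{-1/\kappa}).$$

Thus, for $\alpha>r$, all functionals that are holomorphic and bounded on a uniform $C^r$ neighborhood of the Hölder ball are root-$n$ estimable if and only if $\alpha>2r+3/2$. The constant $V(\delta)$ is very large, and we make no claim about performance at practical sample sizes. Part (ii) shows that no estimator can improve the exponent $1/\kappa$ in the worst case.

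**Theorem 3.** *Replace Assumption (1.1) by the condition that every subject has exactly $m$ independent time points with density $f$, where $\lambda_0\le f\le\lambda_1$.*

(i) *Under Assumptions (1.2), 2 and 3, if $(m+1)!\ge n^2$, there is an estimator not using $f$ whose mean squared error is at most $\{V(\delta)+1\}M^2/n$.*

(ii) *Under Assumption (1.2), for $\Psi(x)=\exp(\int_0^1x)$, any $\alpha>0$ and all $m,n$,*
$$\mathcal R_n(\Psi)\ge\{c/(m+1)^{\alpha+1}\}^{2(m+1)}.$$

By (i), $\{2+o(1)\}\log n/\log\log n$ visits suffice for the rate $n^{-1/2}$. By (ii), at least $\{1/(2\alpha+2)-o(1)\}\log n/\log\log n$ are needed, and no fixed $m$ even gives consistency. The unbounded variation of the visit counts is therefore essential in Theorem 1.

## 4. Corollary for the Distribution of the Curves

Let $\|x\|_{H^r}^2=\sum_{i\le r}\int|x^{(i)}|^2$. For laws $P,Q$ on the real Sobolev space $H^r$, define the Gaussian kernel distance by
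$$d^2(P,Q)=\iint\exp(-\|x-y\|_{H^r}^2/2)\,(P-Q)(dx)\,(P-Q)(dy).$$
It vanishes only if $P=Q$ (Wynne and Duncan, 2022).

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, with $\lambda$ unknown.*

(i) *If $E\exp(\epsilon\|X\|_\alpha^2)<\infty$ for a known $\epsilon>0$, the law $P$ of $X$ has an estimator $\hat P$ with $Ed^2(\hat P,P)=O(1/n)$.*

(ii) *Let $F$ be a scalar functional, real on real curves, that satisfies Assumption 3 with $M(X)$ bounded. Let $\varphi(y)=\int e^{\mathrm i\omega y}\hat\varphi(\omega)d\omega$, where $\int e^{|\omega|^b}|\hat\varphi(\omega)|d\omega<\infty$ for some $b>1/(\alpha-2r)$. Then $E\varphi\{F(X)\}$ can be estimated with mean squared error $O(1/n)$.*

By Fernique's theorem, every Gaussian process satisfying Assumption 2 meets the moment condition in (i) for some $\epsilon$. Since $1/(\alpha-2r)<1$, part (ii) allows compactly supported $\varphi$, such as suitably smoothed indicators of intervals.

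*Proof.* (i) Let $W$ be an isonormal Gaussian process on $H^r$, defined on an auxiliary probability space and extended complex linearly. The map $\Psi(z)=\exp\{\mathrm iW(z)\}$ into $L^2$ is entire, and
$$\|\Psi(z)\|^2=\exp(2\|\operatorname{Im}z\|_{H^r}^2).$$
Assumption 3 therefore holds when $2(r+1)\delta^2\le\epsilon$. Also $d(P,Q)=\|\int\Psi\,dP-\int\Psi\,dQ\|$. Choose a finitely supported $\hat P$ that minimizes $\|\int\Psi\,d\hat P-\hat\theta\|$ up to $n^{-1/2}$. Then $d(\hat P,P)\le2\|\hat\theta-\theta\|+n^{-1/2}$, and Theorem 1(ii) applies.

(ii) Here constants may also depend on $F$, $\delta$ and $b$. Put $\delta_\omega=\delta(1+|\omega|)^{-\kappa/(1+\kappa)}$. By the Schwarz lemma, $|\operatorname{Im}F|\le C\delta_\omega$ on the ball $\mathcal B(X)$ formed with $\delta_\omega$. Apply Theorem 1(ii) to $e^{\mathrm i\omega F}$ with radius $\delta_\omega$. Since $1+\kappa=\alpha-2r$, the root mean squared error is at most
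$$n^{-1/2}V(\delta_\omega)^{1/2}e^{C|\omega|\delta_\omega}\le Cn^{-1/2}e^{|\omega|^b}.$$
Integrate these estimators against $\hat\varphi$ and use Minkowski's inequality. ∎

## 5. Estimation Procedure

Write
$$h_\ell=2^{-\ell},\quad q=\lceil\alpha\rceil,\quad\bar\alpha=\min(\alpha,2r+2),\quad D=\Big\lceil\frac{\alpha+1}{\bar\alpha-2r-3/2}\Big\rceil.$$
The starting level $\ell_0\ge1$ is fixed after Lemma 1. The number of interpolation nodes per cell is
$$q_{\ell_0}=q,\qquad q_\ell=2r+1\ \ (\ell_0<\ell\le D\ell_0),\qquad q_\ell=2r+2\ \ (\ell>D\ell_0).$$
Note that $q_\ell\le q$.

**(a) Labels and nodes.** A *label* is a triple $a=(\ell,v,j)$ with level $\ell\ge\ell_0$, cell $0\le v<2^\ell$ and $1\le j\le q_\ell$. Its *slot* is
$$J_a=h_\ell\Big[v+\frac12+\frac{2j-1}{12q},\ v+\frac12+\frac{2j}{12q}\Big].$$
Modulo $h_\ell$, the slots of level $\ell$ lie in $h_\ell[1/2,2/3]$, and those of level $\ell+1$ lie in $h_\ell([1/4,1/3]\cup[3/4,5/6])$. Hence any two slots from these two levels are at least $h_\ell/(24q)$ apart. Let $\mathcal A_L$ be the set of labels of level at most $L$, and put $A_0=\mathcal A_{\ell_0+1}$.

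In steps (b) and (c), suppose that a node $\xi_a\in J_a$ is given for every label. For a finite label set $A$, let $P_Ay$ be the polynomial of degree less than $|A|$ that interpolates $y$ at $\{\xi_a:a\in A\}$.

**(b) Splitting the curve.** Choose smooth partitions of unity $\{\chi_{\ell v}\}_v$ on $[0,1]$, with $\chi_{\ell v}$ supported in $[(v-1)h_\ell,(v+2)h_\ell]$ and $|\chi_{\ell v}^{(i)}|\le Ch_\ell^{-i}$ for $i\le q$. Let
$$Q_\ell y=\sum_v\chi_{\ell v}P_{\{(\ell,v,j):j\le q_\ell\}}y.$$
For a curve $x$ and $L>\ell_0$, define
$$e=x-Q_{\ell_0}x,\qquad x_L=Q_{\ell_0}x+Q_Le,\qquad x_*=x_{\ell_0+1}.$$

Take $\ell>\ell_0$ and a pair $(v,w)$ with $\chi_{\ell v}\chi_{\ell+1,w}\not\equiv0$. We pass from the nodes of cell $(\ell,v)$ to those of cell $(\ell+1,w)$ one node at a time, through
$$A^j=\{(\ell+1,w,j'):j'\le j\}\cup\{(\ell,v,j'):j<j'\le q_\ell\},\qquad0\le j\le q_{\ell+1}.$$
For $j\ge1$, the *piece* $\nu=(\ell,v,w,j)$ has level $\ell$, label set $A_\nu=A^{j-1}\cup A^j$, and function
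$$d_\nu=\chi_{\ell v}\chi_{\ell+1,w}(P_{A^j}e-P_{A^{j-1}}e).$$
The set $A_\nu$ has exactly $q_\ell+1$ labels, at least one of which has level $\ell+1$. Each label belongs to at most $b_0$ of these sets, where $b_0$ depends only on $q$.

The pieces of level $\ell$ sum to $(Q_{\ell+1}-Q_\ell)e$. Writing $\mathcal N_L$ for the pieces of level less than $L$, we get
$$x_L=x_*+\sum_{\nu\in\mathcal N_L}d_\nu.\tag{1}$$

**(c) Splitting the functional.** For a finite set $S$ of pieces and a finite set $A$ of labels, put
$$\Delta_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\Psi\Big(x_*+\sum_{\nu\in S'}d_\nu\Big),$$
$$A(S)=A_0\cup\bigcup_{\nu\in S}A_\nu,\qquad G_A=\sum_{S:A(S)=A}\Delta_S.$$
The last sum is finite, and is zero if empty. The quantity $G_A$ depends only on the pairs $(\xi_a,x(\xi_a))$ with $a\in A$. The terms $\Delta_S$ form an anchored decomposition, as used by Kuo et al. (2010) for integration in infinitely many variables.

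**(d) Matching visits with labels.** Each visit independently draws a level $\ell\ge1$ with probability $1/\{\ell(\ell+1)\}$. It receives the label $a$ if it lies in a slot $J_a$ of that level, and is discarded otherwise. Let $O$ be the set of labels received by a subject. For each $a\in O$, choose $\xi_a$ uniformly among the visits with that label. Then $G_O$ is observable, and
$$p_a=\Pr(a\in O)=1-\exp\Big\{-\frac1{\ell(\ell+1)}\int_{J_a}\lambda\Big\}.$$

We shall require $2^{\ell_0}\ge4\lambda_1$. Then $ch_\ell/\ell^2\le p_a\le1/4$ and $\sum_ap_a\le\lambda_1$. Call a family of probabilities $p'$, indexed by all labels or by $\mathcal A_L$, *admissible* if
$$p'_a\ge\underline p_a:=c_0h_\ell/\ell^2\ \text{ for every }a,\qquad\prod_a(1-p'_a)\ge c_0.$$
Fix $c_0\in(0,1)$ so small that every family with $p_a/2\le p'_a\le2p_a$ is admissible. This is possible because $1-p'_a\ge e^{-4p_a}$ for such families. For admissible $p'$,
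$$\Pi_{p'}(A):=\prod_{a\in A}p'_a\prod_{a\notin A}(1-p'_a)\ge c_0\prod_{a\in A}\underline p_a.\tag{2}$$

**(e) The estimators.** We weight by inverse probabilities, as in Horvitz and Thompson (1952).

- (e.1) If $\lambda$ is known, set $U=G_O/\Pi_p(O)$.
- (e.2) If $\lambda$ is unknown, set $L=\max\{\ell_0+1,\lceil(\log_2n)/(2r+2)\rceil\}$. For $a\in\mathcal A_L$, let $\hat p_a$ be the fraction of subjects with $a\in O$. If $\hat p$ is admissible, let $\hat\theta$ be the average over subjects of
$$\hat U=G_{O\cap\mathcal A_L}/\Pi_{\hat p}(O\cap\mathcal A_L).$$
Otherwise let $\hat\theta=0$.

## 6. Three Lemmas and Their Proofs

Attach to each piece the radius $\rho_\nu>1$ defined by
$$\rho_\nu^2=1+\prod_{a\in A_\nu}(2^{b_0}/\underline p_a).$$
At level $\ell$, we have $\rho_\nu\le C(\ell^2/h_\ell)^{(q_\ell+1)/2}$. The first lemma shows that all pieces can be inflated by these radii at once while staying close to the curve.

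**Lemma 1.** *Let $\alpha>2r+3/2$. There is a constant $C_1$ such that, with $\eta=C_1\ell_0^{2r+3}2^{-\kappa\ell_0}$, the following holds for every real $x$ with $\|x\|_\alpha<\infty$, every choice of nodes, every $L>\ell_0$ and all complex $z_\nu$ with $|z_\nu|\le\rho_\nu$:*
$$|x_L-x|_r\le\eta h_L^{r+1}\|x\|_\alpha,\qquad\Big|x_*+\sum_{\nu\in\mathcal N_L}z_\nu d_\nu-x\Big|_r\le\eta\|x\|_\alpha.\tag{3}$$
*If each value $x(\xi_a)$ used in the construction is perturbed by at most $\sigma$, then (1) still holds. The two left sides in (3) increase by at most $C_1\sigma h_L^{-r}$ and $C_1\sigma h_L^{-2r-2}$, respectively.*

*Proof.* Consider any interpolant $P_A$ used at level $\ell$. Its nodes and the support of its multiplier lie in an interval $I\subset[0,1]$ of length at most $5h_\ell$, and the nodes are at least $h_\ell/(24q)$ apart. Lagrange's formula gives
$$\sup_I|(P_Ay)^{(i)}|\le Ch_\ell^{-i}\max_{a\in A}|y(\xi_a)|,\qquad i\le q.\tag{4}$$
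If $|A|\ge\lceil\beta\rceil$, then $P_A$ reproduces a Taylor polynomial of $y$ of degree $\lceil\beta\rceil-1$. Applying (4) to the Taylor remainder gives
$$\sup_I|(y-P_Ay)^{(i)}|\le Ch_\ell^{\beta-i}\|y\|_\beta,\qquad0\le i<\beta.\tag{5}$$

By linearity, we may assume $\|x\|_\alpha=1$ in proving (3). Write $h=h_{\ell_0}$. Leibniz's rule, with (5) for $\beta=\alpha$ and with (4), yields
$$\|e\|_{2r+1}\le Ch^\kappa,\qquad\|e\|_{\bar\alpha}\le C+C|Q_{\ell_0}x|_{2r+2}\le Ch^{-2r-2}.$$
Since $x-x_L=e-Q_Le$ and $q_L\ge2r+1$, inequality (5) with $\beta=2r+1$ gives $|x-x_L|_r\le Ch_L^{r+1}h^\kappa$. This is the first bound in (3).

Both interpolants in a piece of level $\ell$ have at least $q_\ell$ nodes. Comparing each with $e$ by (5), we obtain
$$|d_\nu|_r\le\begin{cases}Ch_\ell^{r+1}h^\kappa,&\ell\le D\ell_0,\\ Ch_\ell^{\bar\alpha-r}h^{-2r-2},&\ell>D\ell_0.\end{cases}$$
In these two ranges, $\rho_\nu$ is at most $C\ell^{2r+2}h_\ell^{-r-1}$ and $C\ell^{2r+3}h_\ell^{-r-3/2}$, respectively. Each point of $[0,1]$ lies in the supports of boundedly many pieces of a given level. Therefore
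$$\Big|\sum_\nu z_\nu d_\nu\Big|_r\le Ch^\kappa\sum_{\ell\le D\ell_0}\ell^{2r+2}+Ch^{-2r-2}\sum_{\ell>D\ell_0}\ell^{2r+3}h_\ell^{\bar\alpha-2r-3/2}.$$
The last series converges because $\bar\alpha>2r+3/2$. By the choice of $D$, it is at most $C\ell_0^{2r+3}h^{\alpha+1}$. The right side is thus at most $C\ell_0^{2r+3}h^\kappa$. Adding the bound for $|x_*-x|_r$ proves (3).

Identity (1) is algebraic in the node values, so it survives perturbation. By (4), the perturbation changes each $e(\xi_a)$ by at most $C\sigma$. In the norm $|\cdot|_r$, it then changes $x_L$ and $x_*$ by at most $C\sigma h_L^{-r}$, and a piece of level $\ell$ by at most $C\sigma h_\ell^{-r}$. The last assertion follows from $\sum_{\ell<L}\ell^{2r+3}h_\ell^{-2r-3/2}\le Ch_L^{-2r-2}$. ∎

We now fix $\ell_0$ as the least positive integer with $2^{\ell_0}\ge4\lambda_1$ and $\eta\le\delta/4$. Then
$$\ell_02^{\ell_0}\le C\delta^{-1/\kappa}\{\log(e/\delta)\}^C.\tag{6}$$

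The next lemma turns the second bound in (3) into weighted square summability. A similar use of bounded overlap appears in Bachmayr et al. (2017), for Taylor coefficients of parametric elliptic equations.

**Lemma 2.** *Suppose that $\Psi$ is holomorphic and bounded by $M(x)$ on $\mathcal B(x)$. Suppose also that $x_*+\sum_{\nu\in\mathcal N_L}z_\nu d_\nu\in\mathcal B(x)$ whenever $|z_\nu|\le\rho_\nu$ for all $\nu$. Then*
$$\sum_{A\subset\mathcal A_L}G_A=\Psi(x_L),\qquad\sum_{A\subset\mathcal A_L}\|G_A\|^2\prod_{a\in A}\underline p_a^{-1}\le\exp(C\ell_02^{\ell_0})M(x)^2.$$

*Proof.* We have $A(S)\subset\mathcal A_L$ if and only if $S\subset\mathcal N_L$. The identity follows from inclusion–exclusion and (1).

Expand $\Psi(x_*+\sum_\nu z_\nu d_\nu)=\sum_{\mathbf k}t_{\mathbf k}z^{\mathbf k}$ on the closed polydisc $|z_\nu|\le\rho_\nu$. Parseval's identity on the torus $|z_\nu|=\rho_\nu$ gives
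$$\sum_{\mathbf k}\|t_{\mathbf k}\|^2\rho^{2\mathbf k}\le M(x)^2.$$
By inclusion–exclusion, $\Delta_S$ is the sum of the $t_{\mathbf k}$ whose multi-index has support exactly $S$. Over these multi-indices, $\sum\rho^{-2\mathbf k}=\prod_{\nu\in S}(\rho_\nu^2-1)^{-1}$. Applying the Cauchy–Schwarz inequality for each $S$ and summing, we obtain
$$\sum_{S\subset\mathcal N_L}\|\Delta_S\|^2\prod_{\nu\in S}(\rho_\nu^2-1)\le M(x)^2.\tag{7}$$

At most $b_0|A|$ pieces have $A_\nu\subset A$, so $G_A$ has at most $2^{b_0|A|}$ terms. Since every factor $2^{b_0}/\underline p_a$ is at least one,
$$\begin{aligned}\sum_{A\subset\mathcal A_L}\|G_A\|^2\prod_{a\in A}\underline p_a^{-1}&\le\sum_{S\subset\mathcal N_L}\|\Delta_S\|^2\prod_{a\in A(S)}\frac{2^{b_0}}{\underline p_a}\\&\le\prod_{a\in A_0}\frac{2^{b_0}}{\underline p_a}\sum_{S\subset\mathcal N_L}\|\Delta_S\|^2\prod_{\nu\in S}(\rho_\nu^2-1).\end{aligned}$$
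The product over $A_0$ has at most $C2^{\ell_0}$ factors, each at most $e^{C\ell_0}$. Now apply (7). ∎

The last lemma serves the lower bounds. Let $\psi$ be a smooth function equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Put
$$g_\ell(t)=t^r\psi(t/h_\ell)/r!,$$
so that $g_\ell^{(r)}(0)=1$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance.

**Lemma 3.** *Fix an integer $s>r$, on which constants may depend. There is a random function $\Phi$ on $\mathbb R$, supported in $[-1,1]$, with $\|\Phi\|_{s-1/2}\le C$ almost surely and with the following property. Let $T$ be an independent Poisson process on $[-1,1]$ with intensity at most $u$. Let $g=\sum_{\ell\ge1}w_\ell g_\ell$ be a finite sum with $w_\ell\ge0$. Then the laws of $(T,(\Phi+g)|_T)$ and $(T,(\Phi-g)|_T)$ satisfy*
$$H^2\le C\sum_{\ell\le\ell'}w_\ell w_{\ell'}\,u\,h_\ell^rh_{\ell'}^{r+1}\Big\{1+\frac{u(1+\ell'-\ell)}{h_\ell}\Big\}^{s-1}(1+u\ell).$$

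*Proof.* For a bounded array $b=(b_{\ell j})$, with $\ell\ge0$ and $0\le j<s$, define
$$F_b(t)=\sum_{\ell,j}b_{\ell j}h_\ell^{s-1/2}(t/h_\ell)^j\psi(t/h_\ell).$$
Let $\Phi=F_\zeta$, where the $\zeta_{\ell j}$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. The series converges uniformly together with its first $s-1$ derivatives. The $(s-1)$th derivative of its level $\ell$ part has increments at most $C\min(h_\ell^{1/2},h_\ell^{-1/2}|t-t'|)$. Summing over $\ell$ gives $\|\Phi\|_{s-1/2}\le C$.

The square root of the density has derivative with squared $L^2$ norm $\pi^2/4$. Squared Hellinger distance is subadditive over products, so the laws of $\zeta+b$ and $\zeta-b$ have $H^2\le\pi^2\|b\|_2^2$ for finitely supported $b$. If $F_b=g$ on $T$, the same bound holds for the two conditional laws of the data given $T$. We next construct such an array for each $g_\ell$.

Order the points of $T$ as $|t_1|\le|t_2|\le\cdots$. Set $\varrho_j=|t_j|$, with $\varrho_j=1$ for $j>|T|$. Write $h=h_\ell$ and $y_j=\max(\varrho_j,h)$. We claim that $g_\ell=F_b$ on $T$ for a finitely supported array with
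$$\|b\|_2\le C\Gamma_\ell,\qquad\Gamma_\ell=\frac{h^r\,1\{\varrho_1\le h\}}{y_2\cdots y_s\,y_{s+1}^{1/2}}.\tag{8}$$

If $\varrho_1>h$, take $b=0$. If $\varrho_1\le h$ and $y_{s+1}<4h$, take the single entry $b_{\ell r}=h^{r-s+1/2}/r!$.

In the remaining case, choose a dyadic number $\bar h\in(y_{s+1}/2,y_{s+1}]$, so that $2h<\bar h\le1$. Let $P$ interpolate $g_\ell$ at the first $\min(s,|T|)$ points. Then $P(t)\psi(t/\bar h)=g_\ell(t)$ on $T$. Indeed, the points in $[-h,h]$ are interpolation points at which the cutoff is one, the polynomial vanishes at the other interpolation points, and the cutoff vanishes at all remaining points.

To bound $P$, consider the divided difference $[t_1,\dots,t_i]g_\ell$. Let $i_0\ge1$ be the number of these points in $[-2h,2h]$. Since $g_\ell$ vanishes at the others,
$$[t_1,\dots,t_i]g_\ell=[t_1,\dots,t_{i_0}]\Big\{g_\ell(\cdot)\prod_{j=i_0+1}^i(\cdot-t_j)^{-1}\Big\}.$$
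The function in braces is smooth and supported in $[-h,h]$. Its derivative of order $i_0-1$ is at most $Ch^{r-i_0+1}/\prod_{j=i_0+1}^iy_j$. Hence $|[t_1,\dots,t_i]g_\ell|\le Ch^r/(y_2\cdots y_i)$.

Since $y_1,\dots,y_s\le2\bar h$, Newton's formula shows that the coefficients of $P$ in powers of $t/\bar h$ are at most $Ch^r\bar h^{s-1}/(y_2\cdots y_s)$. Dividing by $\bar h^{s-1/2}$ proves (8).

It follows that $H^2\le CE(\sum_\ell w_\ell\Gamma_\ell)^2$. For $\ell\le\ell'$, write $h'=h_{\ell'}$. Then $\Gamma_\ell\Gamma_{\ell'}=(hh')^r\prod_{j=1}^{s+1}f_j(\varrho_j)$, where
$$f_1=1_{[0,h']},\qquad f_2=\dots=f_s=f_{s+1}^2=\frac1{\max(\cdot,h)\max(\cdot,h')}.$$
Here $f_1(1)=0$ and $f_j(1)=1$ for $j\ge2$. So the product is at most the sum of $\prod_{j\le i}f_j(|t'_j|)$ over $1\le i\le s+1$ and all ordered $i$-tuples $(t'_j)$ of distinct points of $T$. The factorial moment measures of a Poisson process are the powers of its intensity measure. Therefore
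$$E\Gamma_\ell\Gamma_{\ell'}\le(hh')^r\,2uh'\prod_{j=2}^{s+1}\Big(1+2u\int_0^1f_j\Big).$$
Finally, $\int_0^1f_{s+1}^2\le\{2+\log(h/h')\}/h$ and $\int_0^1f_{s+1}\le2+\log(1/h)$. This gives the stated bound. ∎

## 7. Proof of Theorem 1

By the marking theorem for Poisson processes, the visits with different labels form independent Poisson processes. Given $a\in O$, the node $\xi_a$ has density proportional to $\lambda1_{J_a}$. For $a\notin O$, introduce an unobserved node drawn independently from the same density. The indicators $R_a=1\{a\in O\}$ are then independent Bernoulli variables with means $p_a$, and they are independent of $(X,\xi)$.

By Lemma 1 and the choice of $\ell_0$, Lemma 2 applies to almost every $(X,\xi)$, for every $L>\ell_0$. Together with (2), it gives for every admissible $p'$
$$\sum_{A\subset\mathcal A_L}\frac{\|G_A\|^2}{\Pi_{p'}(A)}\le V_0M(X)^2,\qquad V_0=c_0^{-1}\exp(C\ell_02^{\ell_0}).\tag{9}$$

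**(i) Known intensity.** The set $O$ is almost surely finite, and $\Pr(O=A\mid X,\xi)=\Pi_p(A)$. Letting $L\to\infty$ in (9) gives
$$E(\|U\|^2\mid X,\xi)\le V_0M(X)^2.$$
In particular, $\sum_A\|G_A\|=E(\|U\|\mid X,\xi)$ is finite. By Lemma 2 and the first bound in (3),
$$E(U\mid X,\xi)=\sum_AG_A=\lim_{L\to\infty}\Psi(X_L)=\Psi(X).$$
By (6), $V_0\le V(\delta)$ for large $C_0$. Since $\tilde\theta_{(K)}$ is the mean of $n$ independent copies of $U$, the risk bound follows. The central limit theorem in Hilbert space gives the Gaussian limit.

**(ii) Unknown intensity.** Let $L$ be as in (e.2), and put $\Lambda=2^{(2r+2)(\ell_0+1)}$. Then $n\le h_L^{-2r-2}\le n\Lambda$.

If errors are present, attach independent errors to the unobserved nodes too, and regard all errors as part of $\xi$. For large $C_0$ we have $V(\delta)\ge4C_1\Lambda/\delta$, so $\sigma=1/\{nV(\delta)\}$ satisfies $C_1\sigma h_L^{-2r-2}\le\delta/4$. With or without errors, Lemma 1 then shows that Lemma 2 and (9) hold at level $L$, and that
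$$|X_L-X|_r\le\tfrac12\delta h_L^{r+1}\max(1,\|X\|_\alpha).$$
The Schwarz lemma gives $\|\Psi(X_L)-\Psi(X)\|\le M(X)h_L^{r+1}$. Hence $\theta_L=E\Psi(X_L)$ satisfies
$$\|\theta_L-\theta\|^2\le M^2/n.\tag{10}$$

Number the subjects $1,\dots,n$, and condition on an admissible value of $\hat p$. Then $0<\hat p_a<1$ for all $a\in\mathcal A_L$. The columns $(R_{ia})_{i\le n}$ remain independent of one another and of all $(X_i,\xi_i)$. Each is uniform over the binary vectors with $n\hat p_a$ ones. Thus each set $O_i\cap\mathcal A_L$ has law exactly $\Pi_{\hat p}$, and
$$E(\hat U_i\mid\hat p)=\theta_L,\qquad E(\|\hat U_i\|^2\mid\hat p)\le V_0M^2.$$

We bound the covariances as for Latin hypercube sampling (Owen, 1997). All expectations in this paragraph are conditional on $\hat p$. The variables $\bar R_{ia}=(R_{ia}-\hat p_a)/\{\hat p_a(1-\hat p_a)\}^{1/2}$ have mean zero and variance one, and $E\bar R_{ia}\bar R_{i'a}=-1/(n-1)$ for $i\ne i'$. Integrating out $(X_i,\xi_i)$ leaves a function of the $i$th row of indicators, with an orthogonal expansion
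$$E(\hat U_i\mid R)=\sum_{B\subset\mathcal A_L}u_B\prod_{a\in B}\bar R_{ia},\qquad u_\emptyset=\theta_L,\quad\sum_B\|u_B\|^2\le V_0M^2.$$
The coefficients do not depend on $i$, and the $\hat U_i$ are independent given $R$. Consequently, for $i\ne i'$,
$$E\langle\hat U_i-\theta_L,\hat U_{i'}-\theta_L\rangle=\sum_{B\ne\emptyset}\|u_B\|^2\Big(\frac{-1}{n-1}\Big)^{|B|}\le\frac{V_0M^2}{n-1}.$$
It follows that
$$E(\|\hat\theta-\theta_L\|^2\mid\hat p)\le2V_0M^2/n.\tag{11}$$

It remains to bound the probability that $\hat p$ is not admissible. If $n>\Lambda$, then $2^L\le2\sqrt n$. By Chernoff's inequality, the probability is at most
$$\sum_{a\in\mathcal A_L}2e^{-np_a/8}\le C2^L\exp(-cn2^{-L}/L^2)\le C/n.$$
If $n\le\Lambda$, it is trivially at most $\Lambda/n$. On this event the squared error is $\|\theta\|^2\le M^2$. Combining this with (10) and (11),
$$E\|\hat\theta-\theta\|^2\le(2V_0+1+C\Lambda)M^2/n.$$
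By (6), the right side is at most $V(\delta)M^2/n$ for large $C_0$. This proves Theorem 1. ∎

## 8. Proof of Theorem 2

We use Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) in the following form. If two laws for one subject's data have $H^2\le1/(4n)$ and their targets are $\theta_\pm$, then every estimator has maximal mean squared error at least $|\theta_+-\theta_-|^2/16$.

**(i) The smoothness threshold.** Apply Lemma 3 with $s=2r+2$ and $u=\lambda_1$. Let
$$L=\Big\lfloor\frac{\log_2n}{2s}\Big\rfloor,\qquad a_L=\sum_{\ell=1}^L\frac1\ell,\qquad g=\tau\sum_{\ell=1}^L\frac{g_\ell}\ell,\qquad\tau^2=\frac{c_1}{na_L}.$$
Then $\|g\|_{s-1/2}\le C\tau2^{Ls}\le C$. Since $\alpha\le s-1/2$, the curves $X_\pm(t)=c_2(\Phi\pm g)(2t-1)$ satisfy $\|X_\pm\|_\alpha\le1$ for small $c_2$. Lemma 3 gives
$$H^2\le C\tau^2\sum_{1\le\ell\le\ell'\le L}\frac1{\ell'}\,2^{-(r+1)(\ell'-\ell)}(1+\ell'-\ell)^{2r+1}\le C\tau^2a_L,$$
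which is at most $1/(4n)$ for small $c_1$. The targets differ by $2^{r+1}c_2\tau a_L$. Hence
$$\mathcal R_n(\Psi)\ge ca_L/n\ge c(\log\log n)/n$$
for large $n$.

**(ii) The exponent.** Divide $[0,1]$ into $N=\lfloor c_3\delta^{-1/\kappa}\rfloor$ equal cells with midpoints $t_v$, where $c_3$ is chosen below. Define
$$\Psi_\delta(x)=\prod_{v=1}^N\tfrac12\sin\{x^{(r)}(t_v)/\delta\}.$$
Since $|\sin z|<2$ when $|\operatorname{Im}z|\le1$, this functional has the required bound.

Apply Lemma 3 with $s=q+1$. Choose $\ell$ with $h_\ell\in(1/(2N),1/N]$, and put $\tau=h_\ell^s$. For independent copies $\Phi_v$ of $\Phi$, let
$$X(t)=c_4N^{-\alpha}\sum_{v=1}^N(\Phi_v+\varepsilon_v\tau g_\ell)\{2N(t-t_v)\}.$$
The summands are supported in different cells, so $\|X\|_\alpha\le1$ for small $c_4$. Under the two hypotheses, the sign vector $\varepsilon\in\{-1,1\}^N$ is independent of the $\Phi_v$ and has probabilities
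$$2^{-N}\Big(1\pm\vartheta\prod_v\varepsilon_v\Big),\qquad0<\vartheta\le1.\tag{12}$$

Put $a=2^rc_4N^{r-\alpha}$. Since $\alpha-r>\kappa$, we have $a/\delta\to0$ as $\delta\to0$. Thus, for small $\delta$,
$$\theta_+-\theta_-=2\vartheta\Big[\tfrac12E\cos\{a\Phi^{(r)}(0)/\delta\}\sin(a\tau/\delta)\Big]^N\ge2\vartheta\Big(\frac{a\tau}{8\delta}\Big)^N.$$

For two densities $f\pm f'$, we have the elementary inequalities
$$H^2/2\le\int f'^2/f\le H^2.\tag{13}$$
Given the signs, the data in different cells are independent. Write their densities as $f_v+\varepsilon_vf_v'$. After a cell is rescaled to $[-1,1]$, its intensity is at most $u=\lambda_1/(2N)\le\lambda_1h_\ell$. Lemma 3 and (13) give
$$\int f_v'^2/f_v\le C_2\tau^2N^{-2r-2}.$$
The densities of a subject's full data are $\prod_vf_v\pm\vartheta\prod_vf_v'$. By (13) again,
$$H^2\le2\vartheta^2(C_2\tau^2N^{-2r-2})^N.$$
For large $n$, we can choose $\vartheta\le1$ to make the right side equal to $1/(4n)$. Then
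$$n\mathcal R_n(\Psi_\delta)\ge\frac1{32}\Big(\frac{a^2N^{2r+2}}{64C_2\delta^2}\Big)^N=\frac1{32}\big(c_5\delta^{-2}N^{-2\kappa}\big)^N.$$
The constant $c_5$ does not depend on $c_3$. For small $c_3$, the last expression is at least $e^N/32$, which exceeds $\exp(c\delta^{-1/\kappa})$ for small $\delta$. This proves Theorem 2. ∎

## 9. Proof of Theorem 3

**(i) Sufficiency.** Extend each subject's time points to an unobserved infinite i.i.d. sequence with density $f$. Draw an independent Poisson count with mean one for each subject, and retain that many initial visits. The retained points form a Poisson process with intensity $f$.

If all $n$ counts are at most $m$, the estimator of Theorem 1(ii) can be computed from the observed data, and we report it. Otherwise we report zero. A Poisson variable with mean one exceeds $m$ with probability at most $1/(m+1)!$, since its factorial moments equal one. The mean squared error is therefore at most
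$$\frac{V(\delta)M^2}n+\frac{nM^2}{(m+1)!}\le\frac{\{V(\delta)+1\}M^2}n.$$

**(ii) Necessity.** Take $N=m+1$ equal cells with midpoints $t_v$, and choose $\psi\ge0$. Let
$$X(t)=c_6N^{-\alpha}\sum_{v=1}^N\varepsilon_v\psi\{2N(t-t_v)\},$$
where $c_6$ is small enough that $\|X\|_\alpha\le1$. Give the signs the two laws (12) with $\vartheta=1$.

Any $m$ time points miss the interior of at least one cell. Any $N-1$ of the signs are independent and uniform under both laws. The two laws of the data therefore coincide.

Put $a=\tfrac12c_6N^{-\alpha-1}\int\psi$, so that $\int X=a\sum_v\varepsilon_v$. The two targets differ by $2(\sinh a)^N\ge2a^N$. Every estimator thus has mean squared error at least $a^{2N}$ under one of the two laws. This proves Theorem 3. ∎

## References

- Bachmayr, M., Cohen, A. and Migliorati, G. (2017). Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients, *ESAIM: Mathematical Modelling and Numerical Analysis* **51**(1): 321–339.
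- Berger, M. and Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data, *arXiv preprint arXiv:2503.24066*.
- Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes, *Journal of the Royal Statistical Society: Series B* **68**(3): 333–382.
- Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition, *The Annals of Statistics* **39**(5): 2330–2355.
- Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates, *arXiv preprint arXiv:2612.00697*.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation, *Operations Research* **56**(3): 607–617.
- Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis, *The Annals of Statistics* **34**(3): 1493–1517.
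- Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe, *Journal of the American Statistical Association* **47**(260): 663–685.
- Kassi, O. and Patilea, V. (2025). Optimal inference for the mean of random functions, *arXiv preprint arXiv:2504.11025*.
- Kong, D., Yu, P., Tong, T. and Wang, W. (2026). Online change rate learning for functional data (with supplementary material), *Journal of the American Statistical Association*, doi:10.1080/01621459.2026.2687693.
- Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Woźniakowski, H. (2010). Liberating the dimension, *Journal of Complexity* **26**(5): 422–454.
- Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature, *SIAM Journal on Numerical Analysis* **34**(5): 1884–1910.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models, *Operations Research* **63**(5): 1026–1043.
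- Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators, *The Annals of Statistics* **8**(6): 1348–1360.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
- Wagner, W. (1987). Unbiased Monte Carlo evaluation of certain functional integrals, *Journal of Computational Physics* **71**(1): 21–33.
- Wynne, G. and Duncan, A. B. (2022). A kernel two-sample test for functional data, *Journal of Machine Learning Research* **23**(73): 1–51.
- Yang, Y. and Yao, F. (2023). Online estimation for functional data, *Journal of the American Statistical Association* **118**(543): 1630–1644.
- Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond, *The Annals of Statistics* **44**(5): 2281–2321.
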